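\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\hind{\hangindent=2pc\hangafter=1}
\newcommand{\ARz}{\mathrm{AR}_\zeta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}_\zeta}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\toP}{\stackrel{p}{\longrightarrow}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\head}[1]{\bigskip\begin{center}#1\end{center}}
\newcommand{\subhead}[1]{\medskip\noindent{\it #1}\par\smallskip}

\begin{document}

\title{SUBSET AUTOREGRESSION: A SHORT PROOF OF ASYMPTOTIC NORMALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule
\bigskip

\noindent{\bf Abstract.}
An elementary proof is given that the exact maximum likelihood estimate in the
subset autoregression of McLeod and Zhang (2006) is consistent and
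asymptotically normal. The estimate minimizes a sum of squares plus a
nonnegative penalty, and the proof compares this minimum with the value at three
other points. No likelihood equation, Hessian, uniform law of large numbers or
preliminary consistency argument is used. The limiting distribution of the
residual autocorrelations is also obtained.

\medskip
\noindent{\bf Keywords.} Exact likelihood; partial autocorrelation; penalized
least squares; residual autocorrelation.

\head{1. INTRODUCTION}

Let $z_1,\ldots,z_n$ be observed from the stationary causal autoregression
$z_t-\mu=\sum_{j=1}^p\phi_j(z_{t-j}-\mu)+a_t$, in which the $a_t$ are
independent $\cN(0,\sigma^2)$ variables. McLeod and Zhang (2006) formed subset
models by setting chosen partial autocorrelations to zero. Their main result,
Theorem 1, is the consistency and asymptotic normality of the maximum likelihood
estimate in these models. Its proof discards the terms due to the initial
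observations and then expands the score, taking the higher-order terms to be
zero. Both steps need further argument. The discarded terms are unbounded over
the admissible region, and with lags 1 and 2 the sum of squares is already
quartic in the parameters. The expansion therefore has a remainder, and does not
itself give consistency.

Complete proofs for unrestricted models are classical. Mann and Wald (1943)
treated least squares in autoregressions. Hannan (1973) reached the Gaussian
likelihood through Whittle's approximation, and this route is followed by
Brockwell and Davis (1991, \S10.8). Yao and Brockwell (2006) gave a direct proof
for ARMA models. These likelihood arguments first prove consistency from the
limiting behaviour of the criterion over the whole parameter space, and then
expand its derivatives. Hjort and Pollard (1993) merged the two stages when the
criterion is convex, but the criterion of a subset model need not be convex.

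The proof in this paper rests on the sign of the discarded terms. They form a
nonnegative penalty, so an upper bound for them is needed only at the true
parameter. What remains is exactly quadratic in $\phi_1,\ldots,\phi_p$. One
inequality then gives the rate $n^{-1/2}$ over the whole admissible region, and
a second gives the limit. The separate devices are known. Hannan (1973) bounded
the determinant from one side in proving consistency. Our first inequality is the
basic inequality of penalized least squares (van de Geer, 2000). The second,
a comparison with the minimizer of the limiting quadratic, is taken from Pollard
(1985) and van der Vaart (1998, proof of Theorem 5.23); see also Chernoff (1954).
The contribution here is to show that, in this model, they replace both stages of
the classical argument.

We now define the model. Fix lags $i_1<\cdots<i_m=p$ and let $\cD=(-1,1)^m$. For
$\theta=(\theta_{i_1},\ldots,\theta_{i_m})'\in\cD$, put $\theta_k=0$ at the other
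lags and let
\begin{equation}\label{up}
\phi_{k,k}=\theta_k,\qquad
\phi_{j,k}=\phi_{j,k-1}-\theta_k\phi_{k-j,k-1}\quad(1\le j<k),
\end{equation}
for $k=1,\ldots,p$. The last row, $\phi(\theta)=(\phi_{1,p},\ldots,\phi_{p,p})'$,
is polynomial in $\theta$. In the model $\ARz(i_1,\ldots,i_m)$ the coefficient
vector is $\phi(\zeta)$ for some $\zeta\in\cD$. For $m=p$ this is the
parameterization of Barndorff-Nielsen and Schou (1973).

As is well known, (\ref{up}) can be run backwards, since substitution gives
\begin{equation}\label{down}
\phi_{j,k-1}=(\phi_{j,k}+\phi_{k,k}\phi_{k-j,k})/(1-\phi_{k,k}^2).
\end{equation}
This defines a rational map $R$, smooth on an open set containing $\phi(\cD)$,
with
\begin{equation}\label{inverse}
R(\phi(\theta))=\theta\qquad\mbox{for all }\theta\in\cD .
\end{equation}
By the chain rule, the $p\times m$ Jacobian $\cJ$ of $\phi(\theta)$ at $\zeta$
has rank $m$.

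\head{2. MODEL FITTING}

\subhead{2.1 Exact likelihood function}

Every $\theta\in\cD$ gives a causal model. Indeed, the polynomials $A_0=1$ and
$A_k(\xi)=1-\sum_j\phi_{j,k}\xi^j$ satisfy
$A_k(\xi)=A_{k-1}(\xi)-\theta_k\xi^kA_{k-1}(1/\xi)$, so by Rouch\'e's theorem
none vanishes in $|\xi|\le1$. Let this model have innovation variance $v$. The
Durbin-Levinson algorithm (Brockwell and Davis, 1991, Proposition 5.2.1) states
that the coefficients of the best predictors from $k$ past values obey a
recursion of the form (\ref{up}), with error variances
$v_k=v_{k-1}(1-\phi_{k,k}^2)$. Here $v_p=v$ and row $p$ is $\phi(\theta)$, so by
(\ref{down}) the earlier rows are also those of (\ref{up}).

Let $y_t=z_t-\hat\mu$ be the mean-corrected series. The $t$th prediction error
is $e_t(\theta)$, and the model assigns it variance $v/w_t(\theta)$, where
\[
e_t(\theta)=y_t-\sum_{j=1}^{k}\phi_{j,k}\,y_{t-j},\quad k=\min(t-1,p),
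\qquad
w_t(\theta)=\prod_{i=t}^{p}(1-\theta_i^2).
\]
Thus $0<w_t\le1$, and $w_t=1$ for $t>p$. Up to a constant, the exact
loglikelihood is given by
\begin{equation}\label{lik}
-2\cL(\theta,v)=n\log v+\log g(\theta)+S(\theta)/v,
\end{equation}
where $S=\sum_{t=1}^nw_te_t^2$ and $g=\prod_{t=1}^pw_t^{-1}\ge1$.

Let $(\hat\zeta,\hat\sigma^2)$ maximize $\cL$ over $\cD\times(0,\infty)$. Then
$\hat\sigma^2=S(\hat\zeta)/n$. Holding $v$ at $\hat\sigma^2$ shows that
$\hat\zeta$ minimizes
\begin{equation}\label{Q}
Q(\theta)=S(\theta)+\hat\sigma^2\log g(\theta)
=\sum_{t=p+1}^ne_t(\theta)^2+P(\theta)
\end{equation}
over $\cD$, where the penalty is
\begin{equation}\label{P}
P(\theta)=\sum_{t=1}^pw_t(\theta)e_t(\theta)^2+\hat\sigma^2\log g(\theta)\ \ge\ 0 .
\end{equation}

\subhead{2.2 Large-sample distribution of the estimates}

Put $x_t=(z_{t-1}-\mu,\ldots,z_{t-p}-\mu)'$ and $\Gamma=\E(x_tx_t')$. The
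determinant of $\Gamma$ is a product of positive prediction variances, and $\cJ$
has rank $m$. Hence
\[
\cI=\sigma^{-2}\cJ'\Gamma\cJ
\]
is positive definite. It is the large-sample Fisher information per observation.
To check this, note that at the true parameters the score for $\zeta$ is
$\sigma^{-2}\cJ'\sum_{t>p}a_tx_t$ plus a fixed polynomial in $z_1,\ldots,z_p$,
and that the $a_tx_t$ are uncorrelated with covariance matrix $\sigma^2\Gamma$.
They are also uncorrelated with every $a_s$ and $a_s^2$, so there is no limiting
cross-information with $\mu$ or $\sigma^2$.

The next result is Theorem 1 of McLeod and Zhang (2006). Appendix A contains the
proof.

\medskip
{\sc Theorem 1.} {\it Let $\zeta\in\cD$. Let $\hat\mu$ be the sample mean, the
true mean, or any estimate with $\hat\mu-\mu=O_p(n^{-1/2})$. With probability
tending to one, $\cL$ attains its maximum on $\cD\times(0,\infty)$. For any
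measurable choice of maximizer, $\hat\zeta\toP\zeta$ and
\begin{equation}\label{main}
\sqrt n(\hat\zeta-\zeta)
=(\cJ'\Gamma\cJ)^{-1}\cJ'\,\frac1{\sqrt n}\sum_{t=1}^na_tx_t+o_p(1)
\ \toD\ \cN(0,\cI^{-1}).
\end{equation}
The same holds when $\sigma^2$ is known.}

\subhead{2.3 Residual autocorrelation diagnostics}

Let $\hat a_t=e_t(\hat\zeta)$ for $t>p$. The first $p$ residuals may be zero or
any $O_p(1)$ values. Put $\hat c_k=n^{-1}\sum_{t=k+1}^n\hat a_t\hat a_{t-k}$ and,
for fixed $L$, put $\hat r=(\hat c_1,\ldots,\hat c_L)'/\hat c_0$. Write
$z_t-\mu=\sum_j\psi_ja_{t-j}$, with $\psi_j=0$ for $j<0$, and let $\cX$ be the
$L\times p$ matrix $(\psi_{k-j})$. Theorem 3 of McLeod and Zhang (2006), which
they relate to the work of Ahn (1988), is deduced from (\ref{main}) in
Appendix B.

\medskip
{\sc Theorem 2.} {\it Under the conditions of Theorem 1,
$\sqrt n\,\hat r\toD\cN(0,\mathcal V_r)$, where
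$\mathcal V_r=I_L-\cX\cJ\cI^{-1}\cJ'\cX'$.}

\head{3. ILLUSTRATIVE EXAMPLE}

The subset estimate is not, even to first order, a selection from the usual
estimated partial autocorrelations. In the $\ARz(1,3)$ model,
$\phi(\theta)=(\theta_1,-\theta_1\theta_3,\theta_3)'$. Take $\zeta_1=0$ and
$\zeta_3=c\ne0$. Then $\Gamma=\sigma^2I_3/(1-c^2)$ and $\cJ$ has columns
$(1,-c,0)'$ and $(0,0,1)'$. By Theorem 1, the limiting distribution of
$\sqrt n\,\hat\zeta_1$ has variance $(1-c^2)/(1+c^2)$.

The Burg estimate of $\zeta_1$ is $2\sum y_ty_{t-1}/\sum(y_t^2+y_{t-1}^2)$, which
is within $O_p(1/n)$ of the lag-one sample autocorrelation. The autocorrelations
of the process are $\rho_{3j}=c^{|j|}$ and zero at other lags. Bartlett's formula
(Brockwell and Davis, 1991, \S7.2) gives the corresponding variance as
\[
\sum_{k\ge1}(\rho_{k+1}+\rho_{k-1}-2\rho_1\rho_k)^2=\frac{1+c^2}{1-c^2}.
\]
At $c=1/2$ the two variances are $3/5$ and $5/3$. So the asymptotic efficiency of
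the Burg estimates, stated as Theorem 2 in McLeod and Zhang (2006), does not hold
in every subset model.

\head{4. CONCLUDING REMARKS}

The proof covers the global maximizer of the exact likelihood on the open cube,
with the mean and variance estimated. Of the penalty, the three comparisons use
only that it is nonnegative everywhere, and bounded and continuous in probability
at $\zeta$. Of the map $\phi(\theta)$ they use only differentiability and
(\ref{inverse}). In particular, no formula for the Jacobian or for the inverse
covariance matrix is required.

The simplification is specific to autoregressions. With moving-average terms the
residuals are no longer linear in the coefficients, and the argument does not
replace those of Hannan (1973) or Yao and Brockwell (2006).

\head{APPENDIX A: PROOF OF THEOREM 1}

Sums without limits run over $p<t\le n$. Let $Y_t=(y_{t-1},\ldots,y_{t-p})'$,
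\[
G_n=n^{-1}\sum Y_tY_t',\qquad U_n=n^{-1/2}\sum e_t(\zeta)Y_t .
\]
The only probabilistic facts needed are the following, in which the parameter is
fixed at its true value:
\begin{equation}\label{moments}
\begin{gathered}
G_n\toP\Gamma,\qquad
U_n=n^{-1/2}\sum a_tx_t+o_p(1)\toD\cN(0,\sigma^2\Gamma),\\
n^{-1}\sum e_t(\zeta)^2\toP\sigma^2,\qquad n^{-1}\sum_{t=1}^ny_t^2=O_p(1).
\end{gathered}
\end{equation}
They go back to Mann and Wald (1943), and are proved at the end of this appendix.

Put $h=h(\theta)=\sqrt n\{\phi(\theta)-\phi(\zeta)\}$. For $t>p$ we have
$e_t(\theta)=e_t(\zeta)-h'Y_t/\sqrt n$. Hence, exactly and for all $\theta\in\cD$,
\begin{equation}\label{identity}
Q(\theta)-Q(\zeta)=h'G_nh-2h'U_n+P(\theta)-P(\zeta).
\end{equation}
We apply $Q(\hat\zeta)\le Q(\theta)$ with three choices of $\theta$.

\medskip
\noindent{\it Step 1: white noise.}
Taking $\theta=0$ gives
$n\hat\sigma^2=S(\hat\zeta)\le Q(\hat\zeta)\le Q(0)=\sum_{t=1}^ny_t^2$, so
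$\hat\sigma^2=O_p(1)$. By (\ref{P}), $P$ is then a linear combination of finitely
many fixed continuous functions on $\cD$, whose coefficients, $\hat\sigma^2$ and
$y_sy_t$ for $s,t\le p$, are $O_p(1)$. Therefore $P(\zeta)=O_p(1)$, and
$P(\theta_n)-P(\zeta)\toP0$ whenever $\theta_n\toP\zeta$.

\medskip
\noindent{\it Step 2: the true parameter.}
Take $\theta=\zeta$ and write $\hat h=h(\hat\zeta)$. Since $P(\hat\zeta)\ge0$,
(\ref{identity}) gives
\[
\hat h'G_n\hat h\le2|\hat h|\,|U_n|+P(\zeta).
\]
The least eigenvalue of $G_n$ tends in probability to a positive limit, while
$U_n$ and $P(\zeta)$ are $O_p(1)$. Hence $\hat h=O_p(1)$. By (\ref{inverse}),
\[
\hat u:=\sqrt n(\hat\zeta-\zeta)
=\sqrt n\,\{R(\phi(\zeta)+\hat h/\sqrt n)-R(\phi(\zeta))\}=O_p(1).
\]
In particular $\hat\zeta\toP\zeta$.

\medskip
\noindent{\it Step 3: the linearized estimate.}
Let $M=\cJ'\Gamma\cJ$ and $u_*=M^{-1}\cJ'U_n=O_p(1)$. For any random $u=O_p(1)$,
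the point $\zeta+u/\sqrt n$ lies in $\cD$ with probability tending to one, and
there $h=\cJ u+o_p(1)$. By (\ref{identity}) and Step 1,
\[
Q(\zeta+u/\sqrt n)-Q(\zeta)=u'Mu-2u'Mu_*+o_p(1).
\]
Subtracting the case $u=u_*$ from the case $u=\hat u$,
\[
0\ge Q(\hat\zeta)-Q(\zeta+u_*/\sqrt n)=(\hat u-u_*)'M(\hat u-u_*)+o_p(1).
\]
As $M$ is positive definite, $\hat u=u_*+o_p(1)$. By (\ref{moments}),
$u_*\toD\cN(0,\sigma^2M^{-1})$, and this proves (\ref{main}).

\medskip
\noindent{\it Existence.}
When $G_n$ is positive definite, $h'G_nh-2h'U_n\ge-U_n'G_n^{-1}U_n$, so
\[
\inf_{\cD}S\ge\sum e_t(\zeta)^2-U_n'G_n^{-1}U_n=n\sigma^2+o_p(n).
\]
This is positive with probability tending to one. In that event
$n\log S+\log g$, which is (\ref{lik}) minimized over $v$ up to a constant, is
continuous on $\cD$ and tends to infinity at the boundary, because $g$ does. It
therefore attains its minimum.

If $\sigma^2$ is known, use it in place of $\hat\sigma^2$ in (\ref{Q}) and
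(\ref{P}). Then $Q\ge\sigma^2\log g$ attains its minimum, the comparison in
Step 1 is unnecessary, and the rest is unchanged. \hfill$\Box$

\medskip
It remains to verify (\ref{moments}). We use the familiar exponential-martingale
argument (compare Hall and Heyde, 1980, Ch.~3), which is very short for normal
innovations.

\medskip
{\sc Lemma.} {\it Let $f_t=\sum_{j\ge0}c_ja_{t-j}$, where the $c_j$ are vectors
with $\sum_j|c_j|<\infty$, and let $F=\E(f_tf_t')$.

{\rm(i)} $\sum f_t=O_p(\sqrt n)$ and $n^{-1}\sum f_tf_t'\toP F$. If
$d=O_p(n^{-1/2})$, then $\sum(f_t-d)(f_t-d)'=\sum f_tf_t'+O_p(1)$.

{\rm(ii)} If $c_0=0$, then $n^{-1/2}\sum a_tf_t\toD\cN(0,\sigma^2F)$.}

\medskip
{\sc Proof.} (i) The autocovariances of $f_t$ are absolutely summable. So are
those of the entries of $f_tf_t'$, since
$\mathrm{Cov}(AB,CD)=\E(AC)\E(BD)+\E(AD)\E(BC)$ for centred jointly normal
variables. The entries of both sums thus have variance $O(n)$, and Chebyshev's
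inequality applies. The last claim follows on expanding the product.

(ii) Fix a vector $\lambda$ and put $\kappa=\lambda'F\lambda$. Let
$\beta_t=\lambda'f_t/\sqrt n$ if $n^{-1}\sum_{s=p+1}^t(\lambda'f_s)^2\le\kappa+1$,
and $\beta_t=0$ otherwise. Then $\sum\beta_t^2\le\kappa+1$. By (i), the second
case occurs for no $t\le n$ with probability tending to one, and
$\sum\beta_t^2\toP\kappa$. Each $\beta_t$ depends only on
$a_{t-1},a_{t-2},\ldots$, so integrating out $a_n,a_{n-1},\ldots,a_{p+1}$ in turn
gives
\[
\E\exp\Bigl(i\sum\beta_ta_t+\tfrac12\sigma^2\sum\beta_t^2\Bigr)=1 .
\]
By bounded convergence, replacing $\sum\beta_t^2$ by $\kappa$ changes the left
side by $o(1)$. Hence
$\E\exp(in^{-1/2}\lambda'\sum a_tf_t)\to\exp(-\sigma^2\kappa/2)$.
\hfill$\Box$

\medskip
Part (i) with $f_t=z_t-\mu$ shows that the sample mean satisfies the condition on
$\hat\mu$, and that $\sum_{t=1}^ny_t^2=O_p(n)$. For $t>p$, the vector
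$(e_t(\zeta),Y_t')'$ differs from $(a_t,x_t')'$ by a fixed vector times
$\hat\mu-\mu$. So (i) with $f_t=(a_t,x_t')'$ and (ii) with $f_t=x_t$ give the
rest of (\ref{moments}).

\head{APPENDIX B: PROOF OF THEOREM 2}

For $t>p$ we have $\hat a_t=e_t(\zeta)-\hat h'Y_t/\sqrt n$, with $\hat h=O_p(1)$.
Fix $0\le k\le L$. The terms of $n\hat c_k$ with $t\le p+k$ are $O_p(1)$. Expand
the others and apply part (i) of the Lemma to $(a_t,a_{t-k},x_t',x_{t-k}')'$.
Since $\E(a_tx_{t-k})=0$,
\[
\sqrt n\,\hat c_k=n^{-1/2}\sum a_ta_{t-k}-\E(a_{t-k}x_t')\,\hat h+o_p(1).
\]
In particular $\hat c_0\toP\sigma^2$. Let $b_t=(a_{t-1},\ldots,a_{t-L})'$, so that
$\E(b_tx_t')=\sigma^2\cX$. Using $\hat h=\cJ\hat u+o_p(1)$ and (\ref{main}),
\[
\sqrt n\,(\hat c_1,\ldots,\hat c_L)'=n^{-1/2}\sum a_tf_t+o_p(1),
\qquad f_t=b_t-\cX\cJ\cI^{-1}\cJ'x_t .
\]
Because $\E(b_tb_t')=\sigma^2I_L$ and $\cJ'\Gamma\cJ=\sigma^2\cI$, we have
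$\E(f_tf_t')=\sigma^2\mathcal V_r$. By part (ii) of the Lemma the limit is
$\cN(0,\sigma^4\mathcal V_r)$, and division by $\hat c_0$ completes the proof.
\hfill$\Box$

\head{REFERENCES}
\parindent 0pt

\hind {\sc Ahn, S.K.} (1988) Distribution for residual autocovariances in
multivariate autoregressive models with structured parameterization.
{\it Biometrika} 75, 590--593.

\hind {\sc Barndorff-Nielsen, O. and Schou, G.} (1973) On the parametrization of
autoregressive models by partial autocorrelations.
{\it Journal of Multivariate Analysis} 3, 408--419.

\hind {\sc Brockwell, P.J. and Davis, R.A.} (1991)
{\it Time Series: Theory and Methods}, 2nd Ed. New York: Springer-Verlag.

\hind {\sc Chernoff, H.} (1954) On the distribution of the likelihood ratio.
{\it Annals of Mathematical Statistics} 25, 573--578.

\hind {\sc Hall, P. and Heyde, C.C.} (1980)
{\it Martingale Limit Theory and Its Application}. New York: Academic Press.

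\hind {\sc Hannan, E.J.} (1973) The asymptotic theory of linear time-series
models. {\it Journal of Applied Probability} 10, 130--145.

\hind {\sc Hjort, N.L. and Pollard, D.} (1993) Asymptotics for minimisers of
convex processes. Research report, University of Oslo; arXiv:1107.3806.

\hind {\sc Mann, H.B. and Wald, A.} (1943) On the statistical treatment of linear
stochastic difference equations. {\it Econometrica} 11, 173--220.

\hind {\sc McLeod, A.I. and Zhang, Y.} (2006) Partial autocorrelation
parameterization for subset autoregression.
{\it Journal of Time Series Analysis} 27, 599--612; arXiv:1611.01370.

\hind {\sc Pollard, D.} (1985) New ways to prove central limit theorems.
{\it Econometric Theory} 1, 295--313.

\hind {\sc van de Geer, S.} (2000) {\it Empirical Processes in M-Estimation}.
Cambridge: Cambridge University Press.

\hind {\sc van der Vaart, A.W.} (1998) {\it Asymptotic Statistics}.
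Cambridge: Cambridge University Press.

\hind {\sc Yao, Q. and Brockwell, P.J.} (2006) Gaussian maximum likelihood
estimation for ARMA models. I. Time series.
{\it Journal of Time Series Analysis} 27, 857--875.

\end{document}
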